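# Global Maximum Likelihood Estimation of Polygonal Distributions in Expected Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A polygonal distribution is a finite mixture of triangular distributions on the unit interval. With one component, the likelihood can be maximized by examining a few order statistics. With $g$ components, the available algorithms are local or take time exponential in $g$. We give a deterministic algorithm that maximizes the likelihood globally, to any prescribed accuracy $\epsilon$. On a sample of size $n$ from any bounded density, its expected running time is polynomial in $n$ and $\log(1/\epsilon)$, with a bound that does not depend on $g$. We also prove that the same task is NP-hard for arbitrary samples. Both results hold for Laplace location mixtures, and the algorithm also covers mixtures of two-sided power distributions.

## 1 Introduction

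Let $X\in(0,1)$ be a random variable with density

$$f(x)=\sum_{j=1}^{g}\pi_jf_{\theta_j}(x),\qquad f_\theta(x)=2\min\left\{\frac{x}{\theta},\frac{1-x}{1-\theta}\right\},\tag{1}$$

where $\theta_j\in(0,1)$, $\pi_j\ge0$ and $\sum_j\pi_j=1$. Each $f_\theta$ is the triangular density with mode $\theta$. Karlis and Xekalaki (2008) call (1) a $g$-component polygonal distribution.

Given observations $x_1,\dots,x_n$, let $\ell_n(f)=\sum_i\log f(x_i)$, and let $\ell^*$ be its maximum over the densities (1). The maximum likelihood (ML) weights are irrational in general. We therefore call $f$ an *$\epsilon$-ML estimate* if $\ell_n(f)\ge\ell^*-\epsilon$, and we seek running times that are polynomial in the number of correct digits, $\log(1/\epsilon)$.

The case $g=1$ is well studied. Oliver (1972) showed that the ML estimate is a *match*, meaning an order statistic with $(j-1)/n<x_{(j)}<j/n$. Huang and Shen (2007) conjectured that a triangular sample has about two matches on average; see Nair et al. (1986) for closely related crossing counts. Nguyen and McLachlan (2016b) bounded the expected number of matches by $O(\sqrt n)$ for every distribution and gave analytic and numerical support for the conjecture. Their motivation was the average cost of ML estimation.

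Much less is known when $g>1$. The EM algorithm of Karlis and Xekalaki (2008) and the minorization–maximization algorithm of Nguyen and McLachlan (2016a) need not reach the global maximum. The only global method that we know of is to try all $\binom ng$ sets of observations as modes.

Related results concern other models or criteria. Tosh and Dasgupta (2018) proved that ML estimation of spherical Gaussian mixtures is NP-hard when the dimension is part of the input. Polyanskiy and Sellke (2025) gave a certified algorithm for univariate Gaussian location mixtures with an unrestricted number of components. That problem is concave, and their running time includes a data-dependent term that is almost surely finite. Li and Schmidt (2017) fit Gaussian and Laplace mixtures with a constant number of components, under $L_1$ loss and up to a constant factor.

In this article, we show that the global problem is solvable in expected polynomial time for every $g$ (Theorem 1). The sample need not come from the model, and no separation between components or lower bound on their weights is assumed. We then show that the same problem is NP-hard in the worst case (Theorem 2). Thus the randomness of the sample is what makes ML estimation tractable.

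The algorithm runs a dynamic program on successively finer grids and discards values that cannot belong to an ML estimate. Its analysis rests on two facts. First, with the modes placed at the other observations, the maximized log-likelihood is piecewise convex in a suitable transform of any one observation. This forces all nearly optimal fits to have almost the same logarithmic slope there. Second, these slopes determine the fitted density at each observation up to polynomially many possibilities. These possibilities play the role of Oliver's matches.

Several ingredients come from earlier work. Aronov et al. (2006) gave approximation schemes for broken-line regression, and the dynamic program over convex chains follows Eppstein et al. (1992). The idea that random data isolate an optimum underlies the smoothed analysis of Beier and Vöcking (2006) and the uniqueness theorem of Cox (2018). The former treats linear objectives and the latter is qualitative. Here the data enter nonlinearly and also supply the possible modes.

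Section 2 states the main theorem for three families of components. Section 3 describes the algorithm and the lemmas behind it. Section 4 gives the bit complexity and the hardness result. All proofs are in Section 5.

## 2 General Results

We allow the components $f_\theta$ in (1) to come from any one of the families in Table 1. The second is the standard two-sided power distribution (STPD) of Kotz and Van Dorp (2004, Ch. 3), with known power $\kappa>1$. In each case, for $x$ and $\theta$ in the sample space $I$,

$$f_\theta(x)=\frac{q(x)\min\{z(x),z(\theta)\}}{c(z(\theta))},\qquad c(\zeta)=\int_0^\infty\min\{z,\zeta\}\,d\nu(z),$$

where $\nu$ is the image of the measure $q(x)\,dx$ under the map $z$.

Table 1: The three families of components.

| Family | $I$ | $f_\theta(x)$ | $z(x)$ | $q(x)$ | $c(z(\theta))$ |
|---|---|---|---|---|---|
| Triangular | $(0,1)$ | as in (1) | $x/(1-x)$ | $1-x$ | $\theta/2$ |
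| STPD | $(0,1)$ | $\kappa\min\{\frac x\theta,\frac{1-x}{1-\theta}\}^{\kappa-1}$ | $[x/(1-x)]^{\kappa-1}$ | $(1-x)^{\kappa-1}$ | $\theta^{\kappa-1}/\kappa$ |
| Laplace | $\mathbb R$ | $e^{-\lvert x-\theta\rvert}/2$ | $e^{2x}$ | $e^{-x}$ | $2e^{\theta}$ |

A *polygon* is a function $u(z)=\sum_{j=1}^k\omega_j\min\{z,\zeta_j\}$ on $[0,\infty)$, where $k\ge1$, all $\omega_j>0$, and the *knots* $\zeta_j>0$ are distinct. It is concave and nondecreasing. It determines the $k$-component mixture $f^u(x)=q(x)u(z(x))/\int u\,d\nu$.

Write $z_i=z(x_i)$ and

$$L(u)=\sum_{i=1}^n\log u(z_i)-\int u\,d\nu .$$

Let $\mathcal U$ be the set of polygons with at most $g$ knots, all of which lie in $\{z_1,\dots,z_n\}$. The following extension of Oliver's theorem is implicit in the M-step of Karlis and Xekalaki (2008).

**Lemma 1.** *The supremum $L^*$ of $L$ over all polygons with at most $g$ knots is attained in $\mathcal U$. Moreover,*

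$$\ell^*=L^*+n-n\log n+\sum_i\log q(x_i),\tag{2}$$

*and $\ell^*-\ell_n(f^u)\le L^*-L(u)$ for every $u\in\mathcal U$.*

Let $\varphi\ge1$. Our only assumption on the random sample $X_1,\dots,X_n$ is that

$$\mathbb P(X_i\in J\mid X_l,\ l\ne i)\le\varphi|J|\quad\text{for every } i\text{ and every interval }J\text{ with }|J|\ge\epsilon.\tag{3}$$

This holds for independent observations whose densities are at most $\varphi$.

We count as one operation an arithmetic step, a comparison, a rounding, or an evaluation of $\log$, $z$ or $c$.

**Theorem 1.** *Fix a family in Table 1, and let $n\ge2$, $1\le g\le n$ and $0<\epsilon\le1/2$. There is a deterministic algorithm that returns an $\epsilon$-ML estimate for every sample in $I^n$. Under (3), its expected number of operations is*

$$O\left(\varphi\,n^{13}\log^3(n/\epsilon)\right).$$

*The implied constant depends only on the family, and the algorithm does not use $\varphi$.*

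Every fixed sample satisfies (3) with $\varphi=1/\epsilon$. Hence we also have a worst-case approximation scheme.

**Corollary 1.** *On every sample, the algorithm uses $O(\epsilon^{-1}n^{13}\log^3(n/\epsilon))$ operations.*

*Remark* 1. Running the algorithm for each $g\le n$ maximizes any criterion that subtracts a nondecreasing penalty in $g$, such as AIC or BIC, to within $\epsilon$ in expected polynomial time.

*Remark* 2. We have not optimized the exponent 13 or carried out numerical experiments. The accuracy guarantee concerns the log-likelihood, not the distance between parameters.

## 3 Algorithm

A *hat* $B$ is specified by three points $\zeta^-<\zeta<\zeta^+$ of $\{0,z_1,\dots,z_n,\infty\}$. It vanishes outside $(\zeta^-,\zeta^+)$, equals 1 at its *center* $\zeta$, and is affine on $[\zeta^-,\zeta]$ and on $[\zeta,\zeta^+]$. If $\zeta^+=\infty$, it is constant to the right of $\zeta$. There are at most $\binom{n+2}3\le n^3$ hats.

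The hats *of* a polygon $u\in\mathcal U$ are those given by consecutive triples from $0,\zeta_1,\dots,\zeta_k,\infty$, where $\zeta_1<\dots<\zeta_k$ are its knots. Thus $u=\sum_ju(\zeta_j)B_j$.

For an integer $r\ge1$, put $\delta_r=2^{-r}$ and $\eta_r=n\delta_r^2$, and let

$$G_r=\{2^a(1+j\delta_r):a,j\in\mathbb Z,\ 0\le j<2^r\}.$$

Consecutive elements of $G_r$ have ratio between $1+\delta_r/2$ and $1+\delta_r$. Write $\lfloor y\rfloor_r$ for the largest element of $G_r$ that does not exceed $y$.

In round $r$, the algorithm holds a finite list $A_i\subset G_r$ for each observation. A *candidate* is a polygon in $\mathcal U$ whose corners all have the form $(z_i,y)$ with $y\in A_i$. Its graph is a chain of *edges* that starts at the origin and ends with a horizontal ray.

An edge from $(\zeta,y)$ with slope $s$, lying over the interval $(\zeta,\zeta']$, has the *score*

$$\sum_{i:\ \zeta<z_i\le\zeta'}\log\left[y+s(z_i-\zeta)\right]-s\left[c(\zeta')-c(\zeta)\right],$$

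where the last term is omitted for a ray. The score of a candidate $u$ is the sum of its edge scores. It equals $L(u)$, because $u$ is the sum of $s[\min\{z,\zeta'\}-\min\{z,\zeta\}]$ over its bounded edges. We permit an error of $\eta_r/(4n)$ in each logarithm, so that computed scores of candidates are within $\eta_r/4$ of $L$.

**Algorithm 1.**

0. Let $r$ be the least integer with $\eta_r\le1/2$. Let $A_i$ consist of the numbers $\lfloor tB(z_i)/\int B\,d\nu\rfloor_r$, where $t\in[1,2n]$ and $B$ is a hat with $B(z_i)>0$.
1. Find a candidate $u$ with the largest score, and call that score $V$. If $\eta_r\le\epsilon$, return $f^u$.
2. Keep each edge that belongs to a candidate with score at least $V-\eta_r$.
3. Replace each $A_i$ by the set of numbers $\lfloor ty\rfloor_{r+1}$, where $t\in[1,1+\delta_r]$ and $y$ is the height at $z_i$ of a kept edge lying over $z_i$. Increase $r$ by one and go to Step 1.

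Call $u\in\mathcal U$ *$\eta$-good* if $L(u)\ge L^*-\eta$. Call it *stationary* if it maximizes $L$ among the polygons whose knots are a subset of its own. Fix a maximizer $\hat u$ of $L$ in $\mathcal U$. The first lemma shows that a rounding error $\delta_r$ costs only order $\delta_r^2$ per observation.

**Lemma 2.** *(a) For each $r$, there is an $(\eta_r/2)$-good polygon $\tilde u$ such that $\tilde u\le\hat u\le(1+\delta_r)\tilde u$, and such that $\tilde u(\zeta)=\lfloor\hat u(\zeta)\rfloor_r$ at each knot $\zeta$ of $\tilde u$.*

*(b) If $u$ is $\eta$-good and $\eta\le1$, there is a stationary $\eta$-good polygon $\bar u$ with $|\log u(z_i)-\log\bar u(z_i)|\le2\sqrt\eta$ for all $i$.*

Away from its knots, a polygon has logarithmic slope $\tau_u(z)=zu'(z)/u(z)\in[0,1]$. This is the posterior probability, under $f^u$, that the observation came from a component whose mode lies to its right. Define

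$$w_i(\eta)=\operatorname{diam}\{\tau_u(z_i):u\text{ is }\eta\text{-good and }z_i\text{ is not a knot of }u\},\qquad W(\eta)=\sum_{i=1}^nw_i(\eta),$$

where the empty set has diameter zero. The next two lemmas are the two facts described in Section 1.

**Lemma 3.** *Fix $i$. (a) If $u\in\mathcal U$ is stationary, then $u(z_i)=tB(z_i)/\int B\,d\nu$ for some $t\in[1,2n]$ and some hat $B$.*

*(b) As $u$ ranges over the stationary $\eta$-good polygons, $\log u(z_i)$ lies in a union of at most $n^3$ intervals of length $3W(\eta)$.*

**Lemma 4.** *Under (3), if $\epsilon/4\le\eta\le1$, then $\mathbb E[W(\eta)^2]=O(\varphi n^3\eta\log(e/\eta))$.*

Thus the range of surviving values shrinks at essentially the same rate as the mesh of the grid, and the lists stay short on average.

## 4 Polygonal Distribution

For triangular components, $z$ and $c$ are rational functions, and Theorem 1 holds in the bit model of computation.

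**Corollary 2.** *Let $X_1,\dots,X_n$ be independent with densities at most $\varphi$ on $(0,1)$. Record each as the midpoint of its dyadic interval of length $2^{-b}$, where $b\ge1$. For every $g$, a Turing machine finds a $2^{-b}$-ML polygonal estimate for the recorded sample in expected time $\varphi\cdot\operatorname{poly}(n,b)$.*

If the sample comes from any polygonal distribution, we may take $\varphi=2$. For arbitrary samples, no bound that is polynomial in $n$ and $b$ is possible unless $\mathrm P=\mathrm{NP}$.

**Theorem 2.** *For triangular components, and also for Laplace components, the following problem is NP-hard. Given $g$, rational observations, and a rational $\epsilon>0$, all in binary, compute $\ell^*$ to within $\epsilon$. Hence it is NP-hard to find an $\epsilon$-ML estimate.*

*Remark* 3. Since (3) is vacuous when $\varphi=1/\epsilon$, Theorem 2 shows that the dependence on $\varphi$ cannot be made polylogarithmic unless $\mathrm P=\mathrm{NP}$. By Corollary 1, any such hardness result must use a superpolynomially small $\epsilon$.

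The reduction is from PARTITION, which asks whether positive integers $a_1,\dots,a_M$ admit signs $s_i=\pm1$ with $\sum_is_ia_i=0$. This problem is NP-complete (Karp, 1972). We construct a sample in which each mode must choose between two nearby observations. The choices interact through the inverse of a tridiagonal matrix, and the next lemma shows that such interactions suffice. The symbol $\circ$ denotes the entrywise product.

**Lemma 5.** *Let $T$ be a rational, positive definite, tridiagonal matrix of order $g=3M$, with every $T_{j,j+1}\ne0$. Given $T$ and positive integers $a_1,\dots,a_M$, one can compute in polynomial time a rational vector $\gamma$ with nonzero entries and a rational number $\Gamma$ such that*

$$\min_{\sigma\in\{\pm1\}^g}(\sigma\circ\gamma)^\top T^{-1}(\sigma\circ\gamma)=\Gamma+\min_{s\in\{\pm1\}^M}\Big(\sum_is_ia_i\Big)^2 .$$

## 5 Proofs of Theorems

### 5.1 Proof of Lemma 1

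Take a mixture $f$ with positive weights, and put $p_{ij}=\pi_jf_{\theta_j}(x_i)/f(x_i)$. By Jensen's inequality, $\ell_n$ does not decrease if each $\theta_j$ is replaced by a maximizer of $\theta\mapsto\sum_ip_{ij}\log f_\theta(x_i)$.

This function is continuous. It increases to the left of the sample and decreases to the right. Between consecutive observations it is convex: for the first two families it is a constant plus a nonnegative combination of $-\log\theta$ and $-\log(1-\theta)$, and for the third it is affine. It is therefore maximized at an observation. There are finitely many ways to put the modes at observations, and the weights range over a compact set. So $\ell^*$ is attained by such a mixture.

If $m=\int u\,d\nu$, then

$$\ell_n(f^u)=L(u)+m-n\log m+\sum_i\log q(x_i).$$

The function $m-n\log m$ is minimized at $m=n$, and every mixture equals $f^u$ for a polygon with $m=n$. All the assertions follow.

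### 5.2 Proof of Lemma 2

Let $\psi(t)=t-1-\log t$. For polygons $u$ and $v$,

$$L(v)-L(u)=\sum_i\psi\left(\frac{u(z_i)}{v(z_i)}\right)-\frac{d}{ds}L\big(v+s(u-v)\big)\Big|_{s=0}.\tag{4}$$

(a) Let $\tilde u$ be the least concave nondecreasing majorant of the origin and the points $(\zeta,\lfloor\hat u(\zeta)\rfloor_r)$, where $\zeta$ runs over the knots of $\hat u$. It is a polygon whose corners are among these points, and $\tilde u\le\hat u$.

The inequality $\hat u\le(1+\delta_r)\tilde u$ holds at zero and at the knots of $\hat u$. It extends between these points by the concavity of $\tilde u$, and beyond the last knot by monotonicity.

Every knot of $\tilde u$ is a knot of $\hat u$. Hence $\hat u+s(\tilde u-\hat u)\in\mathcal U$ for small $s$ of either sign, and the derivative in (4) vanishes for $v=\hat u$ and $u=\tilde u$. Since $\psi(e^t)\le t^2/2$ for $t\le0$, we obtain $L^*-L(\tilde u)\le n\delta_r^2/2$.

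(b) Let $\bar u$ maximize $L$ over the polygons whose knots are among those of $u$. A maximizer exists because $L\to-\infty$ as the coefficient vector tends to zero or infinity. It is stationary and $\eta$-good.

For $v=\bar u$, the derivative in (4) is nonpositive, so $\psi(u(z_i)/\bar u(z_i))\le\eta$ for each $i$. The claim follows because $\psi(e^t)\ge t^2/4$ for $|t|\le2$, and $\psi(e^t)>1$ for $|t|>2$.

### 5.3 Proof of Lemma 3

Let $u$ be stationary, and let $B$ be one of its hats, with center $\zeta$. Put

$$\rho_l=u(\zeta)B(z_l)/u(z_l)\in[0,1].$$

For small $|s|$, the function $u+sB$ is a polygon with the same knots as $u$. Differentiating $L(u+sB)$ at zero gives $u(\zeta)\int B\,d\nu=\sum_l\rho_l$.

At most two hats of $u$ are nonzero at $z_i$, and their values of $\rho_i$ add to one. Choose $B$ with $\rho_i\ge1/2$. Then

$$u(z_i)=\frac{B(z_i)}{\int B\,d\nu}\cdot\frac{\sum_l\rho_l}{\rho_i}.\tag{5}$$

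The last factor lies in $[1,2n]$, which proves (a).

For (b), compare two stationary $\eta$-good polygons for which the same hat $B$ was chosen. If $z_l=\zeta$, then $\rho_l=1$ for both, and if $B(z_l)=0$, then $\rho_l=0$ for both. Otherwise $z_l$ is a knot of neither polygon, and each is affine between $z_l$ and $\zeta$. In that case

$$\rho_l=B(z_l)\left[1+\frac{\zeta-z_l}{z_l}\,\tau_u(z_l)\right].$$

The coefficient of $\tau_u(z_l)$ has absolute value at most one. This is clear when $z_l>\zeta$, and it follows from $B(z_l)\le z_l/\zeta$ when $z_l<\zeta$. So the two values of $\rho_l$ differ by at most $w_l(\eta)$.

Now $\sum_l\rho_l\ge1$, because $\zeta$ is an observation, and $\rho_i\ge1/2$. By (5), the two values of $\log u(z_i)$ differ by at most $W(\eta)+2w_i(\eta)\le3W(\eta)$. As there are at most $n^3$ hats, (b) follows.

### 5.4 Proof of Lemma 4

Fix $i$, condition on the other observations, and write $Y=\log z(X_i)$. In each family, $x$ is a Lipschitz function of $\log z(x)$. By (3), $Y$ therefore lies in a given interval of length $\lambda\ge\epsilon$ with probability $O(\varphi\lambda)$.

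Let $\mathcal U'$ be the set of polygons with at most $g$ knots, all in $\{z_l:l\ne i\}$. This set does not depend on $Y$. For $u\in\mathcal U'$, define

$$\Phi_u(y)=\log u(e^y)+\sum_{l\ne i}\log u(z_l)-\int u\,d\nu,\qquad\Phi(y)=\sup_{u\in\mathcal U'}\Phi_u(y).$$

Then $\Phi$ is finite, and $\Phi(Y)\le L^*$.

The points $\log z_l$, $l\ne i$, cut the line into at most $n$ open *gaps*. On a gap, $u(e^y)=\alpha e^y+\beta$ with $\alpha,\beta\ge0$. So $\Phi_u$ is convex there, with derivative $\tau_u(e^y)\in[0,1]$. It follows that $\Phi$ is convex on each gap, with slopes in $[0,1]$. The measure $d\Phi'$ on the union of the gaps thus has total mass at most $n$.

Let $0<t\le1$ and $d=4\eta/t$, so that $d\ge\epsilon$. Suppose that $[Y-d,Y+d]$ lies within a gap. If $u$ is $\eta$-good and $z_i$ is not one of its knots, then $u\in\mathcal U'$ and

$$\Phi_u(Y)=L(u)\ge L^*-\eta\ge\Phi(Y)-\eta .$$

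The convexity of $\Phi_u$ gives $\Phi(Y\pm d)\ge\Phi(Y)-\eta\pm d\,\tau_u(z_i)$. These two inequalities confine $\tau_u(z_i)$ to an interval that does not depend on $u$, and they show that

$$w_i(\eta)\le\frac t2+\frac{\Phi(Y+d)-2\Phi(Y)+\Phi(Y-d)}{d}.$$

The last term is at most the $d\Phi'$-mass of $(Y-d,Y+d)$.

Consequently, $w_i(\eta)>t$ requires one of two events. Either $Y$ is within $d$ of some $\log z_l$ with $l\ne i$, or $Y$ lies in the set $Z$ of points $y$ for which $(y-d,y+d)$ has mass greater than $t/2$.

A subset of $Z$ whose points are at least $2d$ apart has at most $2n/t$ points, because the corresponding intervals are disjoint. Taking a maximal such subset, we cover $Z$ by $2n/t$ intervals of length $4d$. Therefore

$$\mathbb P(w_i(\eta)>t)\le(n+2n/t)\,O(\varphi d)=O(\varphi n\eta/t^2).$$

Since $w_i\le1$,

$$\mathbb E[w_i(\eta)^2]\le\eta+\int_{\sqrt\eta}^12t\,\mathbb P(w_i(\eta)>t)\,dt=O(\varphi n\eta\log(e/\eta)).$$

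The inequality $W^2\le n\sum_iw_i^2$ completes the proof.

### 5.5 Proof of Theorem 1 and Corollary 2

*Correctness.* We claim that $\lfloor\hat u(z_i)\rfloor_r\in A_i$ for every $i$ at the start of round $r$. Lemma 3(a) gives this in the first round.

If the claim holds in round $r$, then the polygon $\tilde u$ of Lemma 2(a) is a candidate. Its computed score is at least $L^*-3\eta_r/4$, and no computed score exceeds $L^*+\eta_r/4$. This has three consequences:

- The candidate found in Step 1 is $\eta_r$-good.
- Every edge of $\tilde u$ is kept.
- Every kept edge belongs to a $2\eta_r$-good polygon.

The second consequence and $\tilde u\le\hat u\le(1+\delta_r)\tilde u$ give the claim for round $r+1$. The first, with Lemma 1, shows that the output is an $\epsilon$-ML estimate.

*Cost of a round.* Let $N=\sum_i|A_i|$. There are $O(N^2)$ edges, and each score takes $O(n)$ operations. A chain is a candidate exactly when it starts at the origin, has strictly decreasing slopes, ends with a horizontal ray, and has at most $g+1$ edges.

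For each edge $e$ and each $k\le g+1$, we compute the best score of a chain from the origin that has strictly decreasing slopes, has at most $k$ edges, and ends with $e$. To do so, sort the incoming and outgoing edges at each vertex by slope. Running maxima then give the table for $k$ from the table for $k-1$ in $O(N^2)$ operations. A backward pass treats chains that begin with $e$ and end with a ray.

Combining the two passes gives the best score of a candidate through each edge, at a further cost of $O(g)$ per edge. This carries out Steps 1 and 2. Step 3 makes $O(n)$ insertions per edge into sorted lists. A round therefore costs $O(nN^2\log N)$ operations, plus a factor $\log n$ at most for sorting the inserted values.

*Length of the lists.* Put $b=\log(n/\epsilon)$. There are $O(b)$ rounds, and $\epsilon/4<\eta_r\le1/2$ in each. Step 0 produces $N=O(n^{9/2}\log n)$ entries, at a cost below that of the first round.

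Consider the lists produced in round $r$. Every height used in Step 3 is a value $u(z_i)$ of a $2\eta_r$-good polygon. By Lemmas 2(b) and 3(b), the logarithms of the entries of the new $A_i$ lie in $n^3$ intervals of length $3W(2\eta_r)+O(\sqrt{\eta_r})$. The logarithms of the elements of $G_{r+1}$ are spaced at order $\delta_r$. Hence the new lists satisfy

$$N=O\left(n^4\left[W(2\eta_r)/\delta_r+\sqrt n\right]\right).$$

Since $W\le n$, we always have $\log(nN)=O(b)$, so a round costs $O(nN^2b)$. Lemma 4 and $\eta_r=n\delta_r^2$ give $\mathbb E(N^2)=O(\varphi n^{12}b)$. Summing over the rounds proves Theorem 1.

*Bit complexity.* The recorded sample in Corollary 2 satisfies (3) with $2\varphi$ in place of $\varphi$. The numbers $z_i$, $c(z_i)$ and $\int B\,d\nu$ are rationals of polynomial length. By Lemmas 2(b) and 3(a), each list entry is within a factor $O(n)$ of some $B(z_i)/\int B\,d\nu$. Being an element of $G_r$, it also has polynomial length. Logarithms are needed only to accuracy $\eta_r/(4n)$, and each score is a sum of $O(n)$ terms. So every operation takes polynomial time, which proves Corollary 2.

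### 5.6 Proof of Lemma 5

Let $K=T^{-1}$. The inverse of a nonsingular symmetric tridiagonal matrix with every $T_{j,j+1}\ne0$ has the form $K_{jk}=p_jp_k'$ for $j\le k$ (Meurant, 1992). We may take $p_j=K_{jg}/K_{1g}$ and $p'_k=K_{1k}$. For $j<k$, positive definiteness gives

$$0<K_{jj}K_{kk}-K_{jk}^2=p_jp_k'(p_kp_j'-p_jp_k').$$

Hence there is a unique vector $v^{(i)}$ supported on $\{3i-2,3i\}$ with $p^\top v^{(i)}=p'^\top v^{(i)}=a_i$. For $i<l$, we have $v^{(i)\top}Kv^{(l)}=a_ia_l$.

Let $\mathbf e_j$ be the $j$th unit vector. For a large integer $\Lambda$, set

$$\gamma=\sum_{i=1}^M\left(\Lambda T\mathbf e_{3i-1}+v^{(i)}\right).$$

The $i$th term is supported on the block $\{3i-2,3i-1,3i\}$.

Given $\sigma$, put $s_i=\sigma_{3i-1}$ and write $\sigma\circ\gamma=\Lambda T\sum_is_i\mathbf e_{3i-1}+y$. The vector $y$ vanishes at the middle of each block, so

$$(\sigma\circ\gamma)^\top K(\sigma\circ\gamma)=\Lambda^2\sum_iT_{3i-1,3i-1}+y^\top Ky.$$

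If $\sigma$ is constant on every block, then $y=\sum_is_iv^{(i)}$ and

$$y^\top Ky=\sum_i\left(v^{(i)\top}Kv^{(i)}-a_i^2\right)+\Big(\sum_is_ia_i\Big)^2.\tag{6}$$

Otherwise, some index $j$ in some block $i$ has $|y_j|=|2\Lambda T_{j,3i-1}+v^{(i)}_j|$. The Cauchy–Schwarz inequality gives $y^\top Ky\ge y_j^2/T_{jj}$. An integer $\Lambda$ of polynomial length makes this exceed every value of (6), and also makes all entries of $\gamma$ nonzero. The lemma follows, with $\Gamma$ the sum of the terms that do not depend on $s$.

### 5.7 Proof of Theorem 2

Let $a_1,\dots,a_M$ be an instance of PARTITION, and put $g=3M$. We work on the $z$ scale. The density of $\nu$ is $\nu'(z)=(1+z)^{-3}$ in the triangular case and $\nu'(z)=z^{-3/2}/2$ in the Laplace case.

*Step 1: a base sample.* Define a polygon $u_0$ with knots $\zeta_1<\dots<\zeta_g$ as follows.

- In the triangular case, $q(x)u_0(z(x))$ is the concave broken line through the points $\big(j/(g+1),\,4(g+1)j(g+1-j)\big)$, for $0\le j\le g+1$.
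- In the Laplace case, $\zeta_j=4^j$ and $u_0(\zeta_j)=12\cdot2^j$.

Let $u_j=u_0(\zeta_j)$, let $\omega_j>0$ be the drop in the slope of $u_0$ at $\zeta_j$, and let $B_j$ be the hats of $u_0$. Put $J_k=[\zeta_k,\zeta_{k+1}]$ for $0\le k\le g$, where $\zeta_0=0$ and $\zeta_{g+1}=\infty$. Define

$$\mu_j^-=\int_{J_{j-1}}u_jB_j\,d\nu,\qquad\mu_j^+=\int_{J_j}u_jB_j\,d\nu .$$

In the triangular case, $\mu_j^\pm=2j(g+1-j)\ge6$. In the Laplace case, $\mu_j^\pm=4$, except that $\mu_1^-=\mu_g^+=12$.

For $1\le k<g$, let $D_k=2\min\{u_kB_k,u_{k+1}B_{k+1}\}$, and let $y_k$ be the point of $J_k$ at which $u_kB_k=u_{k+1}B_{k+1}$. Then $D_k(y_k)=u_0(y_k)$ and

$$\int D_k\,d\nu>2.\tag{7}$$

Indeed, this integral is the harmonic mean of $\mu_k^+$ and $\mu_{k+1}^-$ in the triangular case, and it is $48\sqrt2-64$ in the Laplace case.

Put $m_j^\pm=\mu_j^\pm-1$, except that $m_1^-=\mu_1^-$ and $m_g^+=\mu_g^+$. The base sample $(z_i^0)$ consists of groups $0,\dots,g$. Group $k$ has $m_k^+$ copies of $\zeta_k$, two copies of $y_k$, and $m_{k+1}^-$ copies of $\zeta_{k+1}$, omitting those that are undefined. The sample size is $n=O(g^3)$. By construction,

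$$\sum_{i\in\text{group }k}\frac{B_j(z_i^0)}{u_0(z_i^0)}=\int_{J_k}B_j\,d\nu\qquad\text{for all }j\text{ and }k.\tag{8}$$

Any polygon $u$ dominates a function $\sum_ju(\zeta_j)B_j+\sum_kt_kD_k$, with all $t_k\ge0$, that agrees with it on the base sample. So (7) and (8) give $\sum_iu(z_i^0)/u_0(z_i^0)\le\int u\,d\nu$, with equality for $u=u_0$. Writing $L_0$ for the criterion of the base sample, we obtain

$$L_0(u_0)-L_0(u)\ge\sum_i\psi\left(u(z_i^0)/u_0(z_i^0)\right).\tag{9}$$

*Step 2: the perturbed sample.* For $\xi=(\alpha,\beta)\in\mathbb R^g\times\mathbb R^g$, let

$$Q(\xi)=\sum_{j=1}^g\left(m_j^+\alpha_j^2+m_j^-\beta_j^2\right)+\frac12\sum_{k=1}^{g-1}(\alpha_k+\beta_{k+1})^2=\xi^\top R\,\xi .$$

If $E\xi=\alpha-\beta$ and $T=ER^{-1}E^\top$, then

$$\min\{Q(\xi):\alpha-\beta=v\}=v^\top T^{-1}v.\tag{10}$$

The matrix $R$ is block diagonal, with blocks $\{\beta_1\}$, $\{\alpha_k,\beta_{k+1}\}$ and $\{\alpha_g\}$. Each block of order two has a nonzero off-diagonal entry. Hence $T$ satisfies the hypotheses of Lemma 5. Take $\gamma$ and $\Gamma$ from that lemma, put $d_j=u_j|\gamma_j|/\omega_j$, and define $e_k$ by

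$$\frac{m_k^+d_k}{u_k^2}+\frac{2e_k}{u_0(y_k)^2}-\frac{m_{k+1}^-d_{k+1}}{u_{k+1}^2}=0,\qquad1\le k<g.\tag{11}$$

For a small $h>0$, form the sample $(z_i)$ by moving the points $\zeta_k$, $y_k$ and $\zeta_{k+1}$ of group $k$ to $\zeta_k+hd_k$, $y_k+he_k$ and $\zeta_{k+1}-hd_{k+1}$, respectively. Let $L$ be the criterion of this sample.

Apart from $h$, all numbers in the construction are rationals of polynomial length. The constants implied by $O(\cdot)$ below are bounded by fixed polynomials in $n$, these numbers, the reciprocals of the positive ones, and the reciprocals of the gaps in the base sample. They are therefore at most $2^P$, where $P$ is a fixed polynomial in the size of the instance. Likewise, "small" will mean at most $2^{-P}$.

*Step 3: the knots of a maximizer.* For every polygon $u$, the function $\log u(e^y)$ is 1-Lipschitz in $y$. Hence $|L(u)-L_0(u)|=O(h)$, uniformly in $u$.

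Let $\hat u\in\mathcal U$ maximize $L$. Lemma 1 gives $L(\hat u)\ge L(u_0)$. By (9), $\hat u/u_0=1+O(\sqrt h)$ at every point of both samples.

Suppose that neither of $\zeta_j\pm hd_j$ is a knot of $\hat u$. If $1<j<g$, then $\hat u$ is affine between $y_{j-1}+he_{j-1}$ and $y_j+he_j$. If $j=1$, it is linear up to $y_1+he_1$, and if $j=g$, it is constant beyond $y_{g-1}+he_{g-1}$. For small $h$, each case contradicts the closeness of $\hat u$ to $u_0$, since $\omega_j>0$.

As $\hat u$ has at most $g$ knots, they must be exactly

$$\zeta_j'=\zeta_j+h\sigma_jd_j,\qquad1\le j\le g,\tag{12}$$

for some $\sigma\in\{\pm1\}^g$.

*Step 4: an expansion.* Let $u$ be any polygon with knots (12), and let $\lambda_0,\dots,\lambda_g$ be its affine pieces. Parametrize these by $\xi=(\alpha,\beta)$, where

$$\lambda_j(\zeta_j)=u_j(1+\alpha_j),\qquad\lambda_{j-1}(\zeta_j)=u_j(1+\beta_j).$$

For $\hat u$, Step 3 gives $|\xi|=O(\sqrt h)$. In general, $\lambda_{j-1}-\lambda_j=[\omega_j+O(|\xi|)](z-\zeta'_j)$. Evaluating at $\zeta_j$ yields

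$$\alpha_j-\beta_j=h\sigma_j|\gamma_j|+O(h|\xi|).\tag{13}$$

Whatever the signs $\sigma$, we have $u=\lambda_k$ on group $k$. Thus

$$L(u)=\Psi(h,\xi)-\sum_j\int_{\zeta_j}^{\zeta_j'}(\lambda_{j-1}-\lambda_j)\,d\nu,\tag{14}$$

where the integrals are oriented and

$$\Psi(h,\xi)=\sum_{k=0}^g\Big[\sum_{i\in\text{group }k}\log\lambda_k(z_i)-\int_{J_k}\lambda_k\,d\nu\Big].$$

The function $\Psi$ does not depend on $\sigma$, and $\Psi(h,0)=L(u_0)$. At $(h,\xi)=(0,0)$, its gradient in $\xi$ vanishes by (8), and its Hessian in $\xi$ is $-R$.

Its mixed derivatives in $h$ and $\xi$ also vanish there. To see this, let $\lambda$ be an affine perturbation of the $k$th piece. On $J_k$, the derivative of $\lambda/u_0$ is a constant multiple of $u_0^{-2}$. For $1\le k<g$, the mixed derivative is therefore a multiple of the left side of (11). For $k\in\{0,g\}$, the ratio $\lambda/u_0$ is constant.

The $j$th integral in (14) equals $-\omega_j\nu'(\zeta_j)h^2d_j^2/2+O(h^3+h^2|\xi|)$. For small $h$ and $|\xi|$, Taylor's theorem now gives

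$$L(u)=C_h-\tfrac12Q(\xi)+O(h^3+|\xi|^3),\qquad C_h=L(u_0)+\frac{h^2}{2}\sum_j\omega_j\nu'(\zeta_j)d_j^2.\tag{15}$$

*Step 5: the maximum.* Fix $\sigma$, and let $\xi^*$ attain (10) for $v_j=h\sigma_j|\gamma_j|$. Then $|\xi^*|=O(h)$, and the corresponding lines $\lambda^*_{j-1}$ and $\lambda^*_j$ differ by $O(h^2)$ at $\zeta_j'$. For small $h$, interpolating the values $\lambda_j^*(\zeta_j')$ gives a polygon with knots (12) and $\xi=\xi^*+O(h^2)$. By (15) and Lemma 5,

$$L^*\ge C_h-\frac{h^2}2\Big[\Gamma+\min_s\Big(\sum_is_ia_i\Big)^2\Big]-O(h^3).\tag{16}$$

Conversely, apply (15) to $\hat u$. Since $Q(\xi)\ge|\xi|^2$ and $|\xi|=O(\sqrt h)$, comparison with (16) gives $|\xi|=O(h)$. Equations (10), (13) and (15) then give the reverse inequality. Hence

$$L^*=C_h-\frac{h^2}2\Big[\Gamma+\min_s\Big(\sum_is_ia_i\Big)^2\Big]+O(h^3).$$

Choose $h$ to be a small dyadic rational of polynomial length such that the error term, plus $3h^3$, is below $h^2/4$. The number $C_h$ and the constant in (2) can be computed in polynomial time with total error at most $h^3$. The minimum over $s$ is an integer. So an approximation of $\ell^*$ to within $\epsilon=h^3$ determines that minimum and decides PARTITION.

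In the triangular case, the observations $x_i=z_i/(1+z_i)$ are rational. In the Laplace case, round $x_i=\frac12\log z_i$ to within $h^3/n$. This changes $\ell^*$ by at most $h^3$, because the log-density of a Laplace mixture is 1-Lipschitz.

Finally, the log-likelihood of a given estimate can be evaluated to any accuracy in polynomial time. Finding an $\epsilon$-ML estimate is therefore also NP-hard.
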